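\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,palatino}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{\Large When Does Information Backfire?\\
Ordered Priors and Signals of Unknown Precision}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Two Bayesians have likelihood-ratio ordered priors on finitely many states. An
experiment \emph{backfires} if one of them expects it to push the other's
estimate of an increasing function of the state further away. I show that an
experiment never backfires if and only if its densities satisfy
$\int p_ip_k/p_j\le 1$ for all states $i<j<k$. Otherwise, the largest of these
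integrals is the worst-case factor by which it multiplies expected disagreement.
The main theorem verifies the condition for all additive, symmetric,
single-peaked noise whose log-magnitude has a log-concave distribution function,
however heavy the tails. Hence a normal signal of unknown precision never
backfires when log precision has an increasing hazard rate. For smooth
distributions, that property is also necessary if the conclusion is to hold at
every location and scale of log precision. I apply the results to costly
signaling with many states.
\end{abstract}

\section{Introduction}

Anne is more pessimistic than Bob, and they are about to see the same evidence.
Neither knows how reliable the source is. Some reports will widen their
disagreement, because a report that Bob finds credible can look like noise to
Anne. Should she nevertheless expect the evidence to move Bob in her direction?
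If not, how much further apart can she expect them to end up?

Kartik, Lee and Suen (2021), henceforth KLS, show that she does expect Bob to
move towards her when the priors are likelihood-ratio ordered and the experiment
has the monotone likelihood-ratio property (MLRP). This is the directional part
of their theorem that information validates the prior. They also show by example
that it can fail without MLRP. But doubt about reliability is a standard reason
for MLRP to fail: with Student-$t$ noise, a very favorable report is discounted
as an outlier. This paper keeps the ordering of priors and the finite state
space, and determines which experiments preserve the conclusion.

\paragraph{A bound on backfire.} Let $p_l$ be the signal's density in the $l$-th
lowest state, and define
\begin{equation}\label{e:kappa}
\kappa\equiv\max\Big\{1,\ \max_{i<j<k}\int\frac{p_i\,p_k}{p_j}\Big\}.
\end{equation}
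Measure disagreement by the difference between the two expectations of an
increasing function of the state. Theorem~\ref{thm:bound} shows that expected
posterior disagreement is at most $\kappa$ times prior disagreement, and that
this factor cannot be improved when $\kappa>1$. So an experiment never backfires
exactly when $\kappa=1$. Independent repetition raises $\kappa$ to a power.
Either every further draw reduces expected disagreement, or the worst-case factor
grows exponentially in the number of draws.

\paragraph{Unknown precision.} Section~\ref{sec:noise} contains the main results,
which concern signals $s=\omega+\eps$ with symmetric, single-peaked noise. For
such signals MLRP amounts to a log-concave density for $\eps$.
Theorem~\ref{thm:noise} shows that $\kappa=1$ under a much weaker condition: a
log-concave \emph{distribution function} for $\log|\eps|$. No moments are
required. The proof compares the noise with a power law, which a
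measure-preserving map of Boole reveals to be a borderline case.

The condition has a simple meaning when the noise is normal with an unobserved
precision $\tau$. Theorem~\ref{thm:precision} shows that the signal never
backfires if $\log\tau$ has an increasing hazard rate. Gamma, inverse-gamma and
lognormal precision all qualify. Conversely, if a smooth distribution lacks an
increasing hazard rate, then some shift and rescaling of it, used as the law of
$\log\tau$, makes the signal backfire. A source that is usually accurate and
occasionally worthless can nearly double expected disagreement with one report.
No single-peaked noise can more than double it.

\paragraph{Costly signaling.} Section~\ref{sec:signaling} considers a signaling
game with linear costs, many states and signals that rule out no state. If the
receiver gains a source with $\kappa=1$, every type of sender spends weakly less
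on signaling. If $\kappa>1$, there are environments in which the source makes
every type but the lowest spend strictly more.

\section{A Bound on Backfire}\label{sec:bound}

The states are $\omega_1<\dots<\omega_L$, with $L\ge3$. An \emph{experiment}
$\mathcal E$ specifies a density $p_l$ for the signal $s$ in each state
$\omega_l$, relative to a $\sigma$-finite measure. It has \emph{common support}
if all $p_l$ are positive on the same set. Words such as ``increasing'' are used
in the weak sense.

Anne and Bob have full-support priors $\beta_A$ and $\beta_B$. The priors are
\emph{ordered} if $\beta_B/\beta_A$ is increasing in the state. Given an
increasing function $h$ of the state, let $m_A,m_B$ be the prior expectations of
$h$ and $m_A^s,m_B^s$ the posterior expectations. The leading case is
$h(\omega)=\omega$. Write
\[
D\equiv m_B-m_A,\qquad D^s\equiv m_B^s-m_A^s .
\]
Both are nonnegative under ordered priors. If $D=0$, then $h$ is constant or the
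priors coincide, so I assume $D>0$.

Let $\E_A$ and $\E_B$ denote ex-ante expectations. Since
$\E_A[m^s_A]=m_A$, Anne expects Bob to move away from her, $\E_A[m_B^s]>m_B$, if
and only if $\E_A[D^s]>D$. Say that the experiment \emph{backfires} if
$\E_A[D^s]>D$ or $\E_B[D^s]>D$. Call it \emph{validating} if it does not backfire
for any ordered priors and any increasing $h$.

For $i<j<k$, let $\kappa_{ijk}\equiv\int p_ip_k/p_j$, with $0/0=0$ and
$x/0=\infty$ for $x>0$. Define $\kappa=\kappa(\mathcal E)$ by \eqref{e:kappa}.

\begin{theorem}\label{thm:bound}
An experiment is validating if and only if $\kappa=1$. More precisely:
\begin{enumerate}
\item[(i)] For ordered priors and increasing $h$, $\E_A[D^s]\le\kappa D$ and
$\E_B[D^s]\le\kappa D$.
\item[(ii)] If $\kappa>1$, the supremum of $\E_A[D^s]/D$ over ordered priors and
increasing $h$ is $\kappa$. So is the supremum of $\E_B[D^s]/D$.
\item[(iii)] If $\kappa>1$ and the experiment has common support, then
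$\E_A[m_B^s]>m_B$ for some ordered priors with $h(\omega)=\omega$.
\end{enumerate}
\end{theorem}

To interpret $\kappa_{ijk}$, suppose that Anne is sure of $\omega_i$, while Bob
is undecided between two higher states $\omega_j<\omega_k$. The signal multiplies
his odds on $\omega_k$ by $p_k/p_j$, and $\kappa_{ijk}$ is Anne's expectation of
that multiplier. The theorem says that only these comparisons need to be checked.
Note that part (ii) concerns a ratio: the priors that approach the supremum in
the proof have small $D$.

Omitted proofs are in Appendix~\ref{app}. Part (i) rests on the following
inequality, which is used again in Section~\ref{sec:signaling}.

\begin{lemma}\label{lem:cov}
If $\kappa<\infty$, then for any belief $\pi$ and increasing functions $\phi,h$
of the state,
\[
\E_\pi\big[\Cov_\pi(\phi,h\mid s)\big]\le\kappa\Cov_\pi(\phi,h).
\]
\end{lemma}

\begin{corollary}\label{cor:seq}
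(i) The experiment consisting of $n$ conditionally independent draws from
$\mathcal E$ has index $\kappa(\mathcal E)^n$. (ii) Let the priors be ordered,
and let fresh public signals be drawn in sequence from validating experiments,
each chosen from a countable menu as a function of past signals. Then Bob's
posterior mean is a supermartingale under Anne's beliefs.
\end{corollary}

By part (ii) and optional stopping, Anne cannot raise the expected opinion of a
more optimistic Bob by choosing among validating tests or by deciding when to
stop them. By part (i), an experiment that is not validating remains so at every
sample size.

The index can often be bounded from the shape of the likelihood function.

\begin{proposition}\label{prop:shape}
If the likelihood $p_l(s)$ is single-peaked in the state for every $s$, then
$\kappa\le2$. If its reciprocal is convex in the state for every $s$, then
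$\kappa=1$.
\end{proposition}

\begin{proof}
Consider signals with $p_ip_k>0$. In the first case $p_j\ge\min\{p_i,p_k\}$, so
$p_ip_k/p_j\le p_i+p_k$. In the second, write
$\omega_j=\alpha\omega_i+(1-\alpha)\omega_k$. Convexity gives
$p_ip_k/p_j\le\alpha p_k+(1-\alpha)p_i$. Now integrate.
\end{proof}

The second condition is $(-1)$-concavity in the sense of Borell (1975).

The earlier positive results closest to Theorem~\ref{thm:bound} either concern a
single event known to be true (Francetich and Kreps, 2014) or assume MLRP (KLS;
Hart and Rinott, 2020, Proposition~4). Alonso and C\^amara (2016) fix the priors
and ask whether some experiment benefits a persuader, whereas here the experiment
is fixed and the priors vary. The inequality $\kappa_{ijk}\le1$ has appeared for
other purposes. It is a case of the prediction-accuracy order that Frick, Iijima
and Ishii (2023) use to construct supermartingales in misspecified learning. It
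also says that $p_k/p_j$ is an e-variable for the one-sided hypothesis
$\omega\le\omega_j$. Gr\"unwald, de Heide and Koolen (2024, Proposition~3) and
Gr\"unwald and Koolen (2025) derive that property from monotone likelihood
ratios. The next section obtains it without them.

\section{Signals of Unknown Precision}\label{sec:noise}

\paragraph{Model.} Let $s=\omega+\eps$. The noise $\eps$ is independent of the
state, and both individuals agree on its density $f$, which is symmetric about
zero and decreasing on $(0,\infty)$. With $a=\omega_j-\omega_i$ and
$b=\omega_k-\omega_j$, the number $\kappa_{ijk}$ equals
\[
I(a,b)\equiv\int_{-\infty}^{\infty}\frac{f(s+a)f(s-b)}{f(s)}\,ds .
\]
Let $R_a(y)\equiv f(y+a)/f(y)$ for $y>0$, and $R_a(y)\equiv0$ otherwise.
Splitting the integral at zero and using symmetry,
\begin{equation}\label{e:split}
I(a,b)=\E[R_a(b+\eps)]+\E[R_b(a+\eps)].
\end{equation}
Proposition~\ref{prop:shape} gives $I(a,b)\le2$, and that bound cannot be
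improved.

\begin{example}\label{eg:junk}
Let $\eps$ be centered normal with standard deviation $\sigma$ with probability
$\alpha\in(0,1)$, and with standard deviation $1/\sigma$ otherwise. As
$\sigma\to0$, we have $R_a(b+\sigma z)\to1$ for every $z$, and
$R_a(b+z/\sigma)\to\mathbf 1\{z>0\}$ for $z\ne0$. By bounded convergence, each
term of \eqref{e:split} tends to $\alpha+(1-\alpha)/2$. Hence
$\kappa\to1+\alpha$, which is close to $2$ when the source is rarely
worthless.\hfill$\diamond$
\end{example}

\paragraph{Validating noise.} The failure in Example~\ref{eg:junk} comes from
mixing two widely separated scales of noise. Heavy tails by themselves need not
cause it.

\begin{theorem}\label{thm:noise}
Let $\eps$ have a symmetric, single-peaked density. If $\log|\eps|$ has a
log-concave distribution function, then $I(a,b)\le1$ for all $a,b>0$. Hence
$s=\omega+\eps$ is validating on every finite set of states.
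\end{theorem}

The hypothesis holds whenever $\log|\eps|$ has a log-concave density, that is,
whenever the \emph{scale} family generated by $\eps$ has MLRP. Thus monotone
likelihood ratios for scale suffice for validation about location. Examples are
all Student-$t$ distributions, including the Cauchy, and the densities
proportional to $\exp(-|x|^p)$ for any $p>0$. The Student-$t$ case also follows
from Proposition~\ref{prop:shape}, but the case $p<1$ does not.

The proof starts from the improper density $f_0(x)=|x|^{-\gamma}$, for which
\[
\frac{f_0(s+a)f_0(s-b)}{f_0(s)}=f_0\Big(s+a-b-\frac{ab}{s}\Big).
\]
The map inside the parentheses preserves Lebesgue measure (Boole, 1857). For a
power law, therefore, the integrand of $I(a,b)$ is a rearrangement of the density
itself. The theorem's hypothesis says that $\Pr(|\eps|\le x)$ is concave on
logarithmic axes, on which power laws are straight lines. The proof compares the
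noise with the power law that is tangent to it at $x=(a+b)/2$. It treats errors
above and below that size separately.

\paragraph{The hazard rate of log precision.} Now let $\eps=Z/\sqrt\tau$, where
$Z$ is standard normal and the unobserved precision $\tau$ is independent of $Z$
and the state. Write
\[
\log\tau=\nu+\lambda X .
\]
The parameter $\nu\in\mathbb R$ sets the level of precision and $\lambda>0$ sets
the uncertainty about it. The random variable $X$ gives that uncertainty its
shape. As usual, $X$ has an \emph{increasing hazard rate} if $\Pr(X>x)$ is
log-concave.

\begin{theorem}\label{thm:precision}
Fix any finite set of at least three states.
\begin{enumerate}
\item[(i)] If $X$ has an increasing hazard rate, then $s=\omega+Z/\sqrt\tau$ is
validating for all $\nu$ and $\lambda$.
\item[(ii)] Suppose $X$ has a bounded density on $\mathbb R$ with a bounded
continuous derivative, and does not have an increasing hazard rate. Then for
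every large enough $\lambda$, there are $\nu$ and ordered priors such that
$\E_A[m^s_B]>m_B$ with $h(\omega)=\omega$.
\end{enumerate}
\end{theorem}

Part (i) covers gamma, inverse-gamma, generalized inverse Gaussian and lognormal
precision, since in each case $\log\tau$ has a log-concave density. Part (ii)
concerns the family indexed by $(\nu,\lambda)$; it does not say that every member
backfires. When Corollary~\ref{cor:seq} is applied to these signals, each report
must have its own independent precision.

\paragraph{More reports and better reports.} KLS's theorem also says that, under
MLRP, a Blackwell improvement strengthens validation. Corollary~\ref{cor:seq}
extends this to improvements that add a validating report. It does not extend to
all Blackwell comparisons of validating experiments.

\begin{example}
Let the states be $-1,0,1$, let $h(\omega)=\omega$, and let the noise be Cauchy
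with scale $\sigma$. Take $\beta_A=(1,0,0)$ and $\beta_B=(0,0.1,0.9)$. With
$q\equiv\sqrt{\sigma^2+0.09}$, Bayes' rule gives
\[
m_B^s-m_B=\frac{0.09\,(2s-1)}{(s-0.1)^2+q^2}.
\]
Taking real and imaginary parts of
$\E_A[(s-0.1+\mathrm iq)^{-1}]=(-1.1+\mathrm i(\sigma+q))^{-1}$ yields
\[
m_B-\E_A[m^s_B]=\frac{0.09\,(3+0.8\,\sigma/q)}{1.21+(\sigma+q)^2}.
\]
This exceeds $0.210$ at $\sigma=1/8$, but its limit as $\sigma\to0$ is below
$0.208$. Cauchy scales add under convolution, so the smaller scale is Blackwell
more informative. Yet Anne expects it to move Bob less. By continuity, the same
holds for nearby ordered priors with full support.\hfill$\diamond$
\end{example}

It has long been known that heavy tails or uncertain precision can make beliefs
respond non-monotonically to news (Dawid, 1973; Subramanyam, 1996). Armstrong,
Heinle and Luneva (2024) show that uncertain precision lets some announcements
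increase disagreement among investors. Divergence after realized signals is also
the subject of Dixit and Weibull (2007), Baliga, Hanany and Klibanoff (2013) and
Danenberg (2026). Theorem~\ref{thm:precision} says when the diverging
realizations are sure to be outweighed in expectation.

\section{Costly Signaling}\label{sec:signaling}

KLS show that outside information reduces wasteful signaling when the state is
binary, and they give a three-state example in which it does the opposite. The
index $\kappa$ separates the two outcomes.

\paragraph{Model.} Consider a version of Spence (1973). A sender of type
$t\in[0,1]$ holds a full-support belief $\beta_t$ about the state. This belief is
continuously differentiable in $t$, and
$\phi_t(\omega)\equiv\partial\log\beta_t(\omega)/\partial t$ is strictly
increasing in $\omega$. He chooses $r\ge0$ at cost $c(t)r$, where $c$ is positive
and continuous. Assume that $\beta_t(\omega_1)/c(t)$ is increasing, which is the
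many-state analog of KLS's single-crossing assumption. A receiver sees $r$ and
then the outcome of an experiment, which is independent of $t$ given the state.
She pays the sender her posterior mean of the state. All experiments in this
section have common support.

\paragraph{Equilibrium.} Let $V(t,u)$ be type $t$'s expected payment when he is
taken for type $u$. Differentiating Bayes' rule,
\[
V_u(t,u)=\sum_l\beta_t(\omega_l)\int\Cov_{\beta_u}(\phi_u,\omega\mid s)\,p_l(s)\;>0 .
\]
Dewatripont, Jewitt and Tirole (1999) use a related covariance formula for career
concerns. If a strategy $r(\cdot)$ is part of a separating equilibrium, then for
$t<u$,
\[
\frac{V(t,u)-V(t,t)}{c(t)}\le r(u)-r(t)\le\frac{V(u,u)-V(u,t)}{c(u)} .
\]
So $r'(t)=V_u(t,t)/c(t)$, and the least-cost candidate is
\begin{equation}\label{e:lcse}
r(t)=\int_0^t\frac{\E_{\beta_u}[\Cov_{\beta_u}(\phi_u,\omega\mid s)]}{c(u)}\,du .
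\end{equation}
This is an equilibrium when choices above $r(1)$ are attributed to type $1$.
Indeed, $\beta_t(\omega_l)/c(t)$ is increasing in $t$ for every $l$, and hence so
is $V_u(t,u)/c(t)$. Type $t$'s payoff from imitating $u$ therefore rises for
$u<t$ and falls for $u>t$.

\paragraph{Comparative statics.} Suppose the receiver also obtains a
conditionally independent signal from an experiment $\mathcal E'$.

\begin{proposition}\label{prop:signaling}
In the least-cost separating equilibrium, adding $\mathcal E'$ multiplies the
signaling cost of each type $t>0$ by at most $\kappa(\mathcal E')$. If
$\kappa(\mathcal E')>1$, there are beliefs and costs satisfying the assumptions
above for which giving $\mathcal E'$ to a receiver with no other signal strictly
raises the cost of every type $t>0$.
\end{proposition}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:cov} to $\mathcal E'$ at each posterior
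induced by the original signal, and use \eqref{e:lcse}. For the second,
Theorem~\ref{thm:bound}(iii) and equation \eqref{e:cov} below provide a
full-support $\pi$ and an increasing $\phi$ with
$\E_\pi[\Cov_\pi(\phi,\omega\mid s)]>\Cov_\pi(\phi,\omega)$ under $\mathcal E'$.
By continuity, $\phi$ can be taken strictly increasing, and the inequality holds
at every $\beta_t\propto\pi e^{\delta t\phi}$ when $\delta>0$ is small. Here
$\phi_t$ differs from $\delta\phi$ by a constant. Take
$c(t)=e^{-t}\beta_t(\omega_1)$ and use \eqref{e:lcse}.
\end{proof}

Under separation, each type's expected payment is his own mean of the state. So a
validating source weakly benefits every type. By Theorem~\ref{thm:precision}, an
interview of unknown reliability does so whenever its noise is normal and its log
precision has an increasing hazard rate.

\section{Conclusion}

With ordered priors, whether evidence can be expected to deepen disagreement
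depends on one integral for each three states. For normal signals of unknown
precision, the answer turns on the shape of the uncertainty about precision. If
log precision has an increasing hazard rate, no amount of that uncertainty makes
the signal backfire.

The proof of Theorem~\ref{thm:noise} uses symmetry throughout.
Theorem~\ref{thm:bound} and Proposition~\ref{prop:shape} apply to skewed noise as
well, but I do not know a counterpart of the hazard-rate condition for it.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{app}

\subsection{Proofs for Section \ref{sec:bound}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
An increasing function is a constant plus a nonnegative combination of indicators
of upper sets. By bilinearity, assume $\phi$ and $h$ are such indicators. Let $H$
be the smaller upper set and $K$ the complement of the larger one. Under any
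belief $\mu$, the covariance of $\phi$ and $h$ is $\mu(K)\mu(H)$. We may assume
$\pi(K)\pi(H)>0$. Let $p=\sum_l\pi(\omega_l)p_l$, and let $p_K$ and $p_H$ be the
signal's densities conditional on $K$ and on $H$. By Bayes' rule,
\begin{equation}\label{e:ratio}
\frac{\E_\pi[\Cov_\pi(\phi,h\mid s)]}{\Cov_\pi(\phi,h)}=\int\frac{p_Kp_H}{p}.
\end{equation}
The density $p$ is an average of $p_K$, $p_H$ and the $p_j$ with
$\omega_j\notin K\cup H$. By convexity of $1/x$,
\[
\int\frac{p_Kp_H}{p}\le\pi(K)+\pi(H)
+\sum_{\omega_j\notin K\cup H}\pi(\omega_j)\int\frac{p_Kp_H}{p_j}.
\]
Each integral on the right is an average of numbers $\kappa_{ijk}$ with $i<j<k$.
So the right-hand side is at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
(i) Take $\pi=\beta_B$ and $\phi=-\beta_A/\beta_B$, which is increasing. Let
$p_A$ and $p_B$ be the two predictive densities. Bayes' rule gives
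$\Cov_\pi(\phi,h\mid s)=D^s\,p_A(s)/p_B(s)$. Hence
\begin{equation}\label{e:cov}
D=\Cov_\pi(\phi,h),\qquad \E_A[D^s]=\E_\pi[\Cov_\pi(\phi,h\mid s)].
\end{equation}
The same identities hold for $\E_B[D^s]$ with $\pi=\beta_A$ and
$\phi=\beta_B/\beta_A$. Apply Lemma~\ref{lem:cov}.

(ii) Choose $i<j<k$ with $\kappa_{ijk}=\kappa$. Let
$K=\{\omega\le\omega_i\}$, $H=\{\omega\ge\omega_k\}$ and $h=\mathbf 1_H$. Let
$\pi$ put mass $\delta$ on each of $\omega_i$ and $\omega_k$, mass $\delta^2$ on
every other state except $\omega_j$, and the rest on $\omega_j$. For Anne, take
$\beta_B=\pi$ and $\beta_A\propto(1+\mathbf 1_K)\pi$. For Bob, take $\beta_A=\pi$
and $\beta_B\propto(2-\mathbf 1_K)\pi$. In both cases the relevant ratio is
\eqref{e:ratio}. As $\delta\to0$, $(p_K,p,p_H)\to(p_i,p_j,p_k)$ pointwise. By
Fatou's lemma, the lower limit of the ratio is at least $\kappa_{ijk}$.

(iii) With the same triple, let Anne be sure of $\omega_i$, and let Bob put $1-y$
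on $\omega_j$ and $y$ on $\omega_k$. Then
\[
\E_A[m_B^s]-m_B=(\omega_k-\omega_j)\,y
\left[\int\frac{p_ip_k}{(1-y)p_j+yp_k}-1\right],
\]
which is positive for small $y>0$ by Fatou's lemma. Under common support, the
left-hand side is continuous in the priors. Add mass $\delta$ on $\omega_i$ and
$\delta^2$ on every other state to Bob's prior, and normalize it. Let Anne's
prior be proportional to $(\mathbf 1_K+\delta^2)\beta_B$. These priors are
ordered, have full support, and converge to the preceding ones as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:seq}]
By Tonelli's theorem, $\kappa_{ijk}$ is multiplicative over conditionally
independent signals. This gives (i). After any history, the ratio of the two
posteriors is proportional to the ratio of the priors on the states that remain
possible. So \eqref{e:cov} and Lemma~\ref{lem:cov} apply there, and disagreement
is a supermartingale for Anne. Adding her own posterior mean, which is a
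martingale, gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}

Since $I(a,b)=I(b,a)$, assume $a\le b$. Put $x_0\equiv(a+b)/2$.

Let $f\ge0$ be nonzero, even and locally integrable, and also decreasing and
right-continuous on $(0,\infty)$. It need not be integrable. Write
\[
F(x)\equiv\int_0^xf,\qquad \eta_f(x)\equiv\frac{xf(x)}{F(x)}\in[0,1],\qquad
J_f(s)\equiv\frac{f(s+a)f(s-b)}{f(s)} .
\]
Call $f$ \emph{regular} if the elasticity $\eta_f$ is decreasing on $(0,\infty)$.
Because $\eta_f(e^u)$ is the right derivative of $\log F(e^u)$, the theorem's
hypothesis is that the noise density is regular. A \emph{power law} is a function
$f_0$ whose integral $F_0(x)$ is a positive multiple of $x^{\eta_0}$ for $x>0$,
where $\eta_0\in(0,1]$. Put $\gamma_0\equiv1-\eta_0$, so that $f_0(x)$ is
proportional to $|x|^{-\gamma_0}$.

\begin{lemma}\label{lem:tangent}
If $f$ is regular and $0<x<y$, then
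$f(x)\ge f(y)\big[1+(1-\eta_f(y))(1-x/y)\big]$.
\end{lemma}

\begin{proof}
Normalize $y=1$ and $F(1)=1$, so that $f(1)=\eta_f(1)$. Let $t=\eta_f(x)$. The
elasticity is at most $t$ on $[x,1]$, so $F(x)\ge x^t$. By convexity of
$x^{t-1}$,
\[
f(x)\ge t\,x^{t-1}\ge t\,[1+(1-t)(1-x)].
\]
The last expression is increasing in $t\in[0,1]$, and $t\ge\eta_f(1)$.
\end{proof}

\begin{lemma}\label{lem:boole}
For a power law and any $c>0$,
$\int_{-c-a}^{c+b}J_{f_0}\le F_0(c+a)+F_0(c+b)$.
\end{lemma}

\begin{proof}
We have $J_{f_0}=f_0\circ T$, where $T(s)=(s+a)(s-b)/s=s+a-b-ab/s$. On each open
half-line, $T$ is an increasing bijection onto $\mathbb R$. The two solutions of
$T(s)=y$ sum to $y+b-a$, so their derivatives in $y$ sum to one. Thus $T$
preserves Lebesgue measure, and the integral of $J_{f_0}$ over any set of measure
$2t$ is at most $2F_0(t)$.

Apply this to the interval $(b-a-t,\,b-a+t)$ with $t>c+b$. On its part above
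$c+b$ we have $0<T(s)<s+a-b$, so that part contributes at least
$F_0(t)-F_0(c+a)$. On its part below $-c-a$ we have $s+a-b<T(s)<0$, so that part
contributes at least $F_0(t)-F_0(c+b)$. Subtracting gives the claim.
\end{proof}

The next lemma handles errors smaller than $x_0$ and is the main step.

\begin{lemma}\label{lem:core}
Let $\hat f$ be regular, with $\hat F=F_0$ on $[x_0,\infty)$ for some power law
$f_0$. Then $J_{\hat f}=J_{f_0}$ outside $[-x_0-a,\,x_0+b]$, and
$\int(J_{\hat f}-J_{f_0})\le0$.
\end{lemma}

\begin{proof}
The first claim is immediate. For $c\in[a,x_0]$, let
$\mu(c)\equiv F_0(c)/\hat F(c)$ and
\[
f_c(x)\equiv\begin{cases}\mu(c)\hat f(x)&\text{if }|x|<c,\\
f_0(x)&\text{if }|x|\ge c.\end{cases}
\]
Then $f_{x_0}=\hat f$. Since $\eta_{\hat f}\ge\eta_0$, we have $F_c\le F_0$ on
$[0,c]$, with equality at $c$. By first-order stochastic dominance,
\begin{equation}\label{e:fosd}
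\int_0^cW\,(f_0-f_c)\le0\quad\text{for increasing }W,
\end{equation}
whenever the integral converges absolutely. If $\psi$ is bounded and concave on
$[z-c,z+c]$, then $\psi(z+x)+\psi(z-x)$ is decreasing in $x\in[0,c]$. So
\begin{equation}\label{e:concave}
\int(f_c-f_0)(x)\,\psi(z+x)\,dx\le0 .
\end{equation}

Define
\[
w(s)\equiv\hat f(s-b),\qquad
\Theta(c)\equiv\int w(s)\left[\frac{f_c(s+a)}{f_c(s)}
-\frac{f_0(s+a)}{f_0(s)}\right]ds .
\]
The weight $w$ does not vary with $c$, and it is increasing on $(-\infty,b)$.
Since $b\ge x_0$, for $y>0$ we have
\[
\rho(y)\equiv\frac{w(-y)}{f_0(y)}=\Big(\frac{y}{y+b}\Big)^{\gamma_0}.
\]
Both $\rho(y)$ and $f_0(y+a)/f_0(y)$ are increasing and concave on $(0,\infty)$.
Now
\[
\int(J_{\hat f}-J_{f_0})=\Theta(x_0)
+\int(\hat f-f_0)(x)\,\frac{f_0(b+x+a)}{f_0(b+x)}\,dx .
\]
The last integral is nonpositive by \eqref{e:concave}, with $c=x_0$ and $z=b$.
It remains to show that $\Theta(a)\le0$ and that $\Theta$ is decreasing on
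$[a,x_0]$.

\medskip\noindent\emph{Step 1: $\Theta(a)\le0$.} Write the bracket in $\Theta(a)$
as
\[
f_a(s+a)\left[\frac1{f_a(s)}-\frac1{f_0(s)}\right]
+\frac{(f_a-f_0)(s+a)}{f_0(s)} .
\]
Pairing $s=x$ with $s=-x$, the first term contributes $\int_0^aW(f_0-f_a)$, where
\[
W(x)=\frac{1}{f_a(x)}\left[w(x)\frac{f_0(x+a)}{f_0(x)}+f_a(a-x)\rho(x)\right].
\]
Each of $1/f_a(x)$, $w(x)$, $f_0(x+a)/f_0(x)$, $f_a(a-x)$ and $\rho(x)$ is
nonnegative and increasing on $(0,a)$. So this contribution is nonpositive by
\eqref{e:fosd}. The second term contributes $\int(f_a-f_0)(x)\rho(a+x)\,dx$,
which is nonpositive by \eqref{e:concave}.

\medskip\noindent\emph{Step 2: the derivative of $\Theta$.} For $c\in[a,x_0]$,
\begin{align*}
\Theta(c)={}&\mu(c)\int_{-c-a}^{-c}w(s)\frac{\hat f(s+a)}{f_0(s)}\,ds
+\int_{-c}^{c-a}w(s)\frac{\hat f(s+a)}{\hat f(s)}\,ds\\
&+\frac1{\mu(c)}\int_{c-a}^{c}w(s)\frac{f_0(s+a)}{\hat f(s)}\,ds
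-\int_{-c-a}^{c}w(s)\frac{f_0(s+a)}{f_0(s)}\,ds .
\end{align*}
The integrands are locally integrable and do not depend on $c$. Hence $\Theta$ is
absolutely continuous, and Leibniz's rule applies at almost every $c\in(a,x_0)$.

Fix such a $c$. Rescale lengths so that $c=1$, and multiply $\hat f$ and $f_0$ by
a common constant so that $F_0(1)=1$. This does not affect the sign of the
derivative. Now $a<1<x_0\le b$. Put
\[
g\equiv\mu(1)\hat f,\qquad \eta\equiv\eta_{\hat f}(1)\ge\eta_0,\qquad
\gamma\equiv1-\eta\le\gamma_0,\qquad \theta\equiv(1+a)^{-\gamma_0}.
\]
Then $g(1)=\eta$, $f_0(1)=\eta_0$, $f_0(1+a)=\eta_0\theta$ and
$\mu'(1)/\mu(1)=\eta_0-\eta$. The first and third terms of $\Theta(1)$ are
\[
P\equiv\int_1^{1+a}g(y-a)\rho(y)\,dy,\qquad
N\equiv\int_{1-a}^1w(s)\frac{f_0(s+a)}{g(s)}\,ds .
\]
Differentiating $\mu$ contributes $(\eta-\eta_0)(N-P)$. Moving the endpoints
$-c-a$, $-c$, $c-a$ and $c$ contributes $\eta-\eta_0$ times, respectively,
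\[
\rho(1+a),\qquad-\frac{\rho(1)g(1-a)}{\eta},\qquad
\frac{w(1-a)}{g(1-a)},\qquad-\frac{w(1)\theta}{\eta}.
\]
Thus $\Theta'(1)=-(\eta-\eta_0)(\Lambda_-+\Lambda_+)$, where
\[
\Lambda_-\equiv P+\frac{\rho(1)g(1-a)}{\eta}-\rho(1+a),\qquad
\Lambda_+\equiv\frac{w(1)\theta}{\eta}-N-\frac{w(1-a)}{g(1-a)} .
\]

\medskip\noindent\emph{Step 3: $\Lambda_-+\Lambda_+\ge0$.} We have $g\ge\eta$ on
$(0,1)$, and $g(1-a)\ge\eta(1+\gamma a)$ by Lemma~\ref{lem:tangent}. Since $\rho$
is increasing, $P\ge\eta a\rho(1)$. Since $\rho$ is concave,
\begin{align}
\Lambda_-&\ge(1+a)\rho(1)-\rho(1+a)\ge a[\rho(1)-\rho'(1)]
=a(b+1)^{-\gamma_0}\Big[\eta_0+\frac{\gamma_0}{b+1}\Big]\notag\\
&\ge a\eta_0\big[(b+1)^{-\gamma_0}+\gamma_0(b+1)^{-\gamma_0-1}\big].
\label{e:left}
\end{align}

Turn to $\Lambda_+$. Since $w$ is increasing below $b$ and $g\ge\eta$ on $(0,1)$,
\[
N\le\frac{w(1)}{\eta}[F_0(1+a)-1]=\frac{w(1)}{\eta}[(1+a)\theta-1].
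\]
Let $d\equiv a+b-1$, so that $d>x_0>1$. Then $w(1-a)=f_0(d)=\eta_0d^{-\gamma_0}$.
Lemma~\ref{lem:tangent} gives $w(1)=\hat f(d-a)\ge f_0(d)(1+\gamma_0a/d)$. As
$a\theta\le1$, it follows that
\begin{align*}
\Lambda_+&\ge\frac{\eta_0d^{-\gamma_0}}{\eta}
\left[\Big(1+\frac{\gamma_0a}{d}\Big)(1-a\theta)-\frac1{1+\gamma a}\right]\\
&=a\eta_0d^{-\gamma_0}
\left[\frac{Q(1/d)}{\eta}-1+\Big(1-\frac a2\Big)\frac{\gamma_0}{d}\right],
\end{align*}
where
\[
Q(v)\equiv1-\frac{\gamma^2a}{1+\gamma a}-\theta(1+\gamma_0av)
+\gamma_0v\Big[\frac a2+\gamma\Big(1-\frac a2\Big)\Big].
\]
The function $Q$ is affine, so it is nonnegative on $[0,1]$ if it is at both
ends. Bernoulli's inequality gives $\theta\le1-\gamma_0a/(1+a)\le1-\gamma_0a/2$.
Using $\gamma\le\gamma_0$,
\begin{align*}
Q(0)&\ge\gamma_0\frac{a}{1+a}-\gamma\frac{\gamma a}{1+\gamma a}\ge0,\\
Q(1)&\ge-\gamma^2a+\frac{\gamma_0^2a^2}{2}+\gamma\gamma_0\Big(1-\frac a2\Big)
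\ge\frac{\gamma^2(1-a)(2-a)}{2}\ge0 .
\end{align*}
Dropping $Q$ and adding \eqref{e:left},
\[
\frac{\Lambda_-+\Lambda_+}{a\eta_0}\ge
\Big(1-\frac a2\Big)\gamma_0\big[d^{-\gamma_0-1}+(b+1)^{-\gamma_0-1}\big]
-\int_d^{b+1}\gamma_0x^{-\gamma_0-1}\,dx .
\]
The interval $[d,b+1]$ has length $2-a$, and the integrand is convex. So the
right-hand side is nonnegative by the trapezoid inequality. Hence $\Theta'\le0$
almost everywhere, and $\Theta(x_0)\le\Theta(a)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $f$ be the noise density. If $f(x_0)=0$, then $f(s+a)f(s-b)=0$ almost
everywhere and $I(a,b)=0$. Otherwise, let $\eta_0=\eta_f(x_0)$ and
$F_0(x)=F(x_0)(x/x_0)^{\eta_0}$. Let $\hat f$ equal $f$ on $(-x_0,x_0)$ and $f_0$
elsewhere. It satisfies the hypotheses of Lemma~\ref{lem:core}.

The ratio $\chi\equiv f/\hat f$ is one on $[0,x_0]$. Beyond $x_0$ it equals
$(\eta_f/\eta_0)(F/F_0)$, which is decreasing. It tends to zero, because $f$ is
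integrable and $f_0$ is not. So there is a finite random variable $C\ge x_0$ with
$\chi(x)=\Pr(C>|x|)$, and
\[
1=\int\chi\hat f=\E[2\hat F(C)].
\]

Write $\chi_1,\chi_2,\chi_3$ for $\chi(s+a),\chi(s),\chi(s-b)$. Then
$\chi_2\ge\min\{\chi_1,\chi_3\}$, and this implies
\[
\frac{\chi_1\chi_3}{\chi_2}\le
\min\{\chi_1,\chi_3\}+(\chi_3-\chi_2)_++(\chi_1-\chi_2)_+ .
\]
(If $\chi_1\le\chi_3$ and $\chi_2>0$, write the left-hand side as
$\chi_1+(\chi_1/\chi_2)(\chi_3-\chi_2)$. The other cases are symmetric or
trivial.) The right-hand side equals $\Pr(s\in S_C)$, where
\[
S_c\equiv(b-c,\,c-a)\ \cup\ [c,\,c+b)\ \cup\ (-c-a,\,-c].
\]
Hence $I(a,b)\le\E\int_{S_C}J_{\hat f}$. It suffices to prove that
\begin{equation}\label{e:goal}
\int_{S_c}J_{\hat f}\le2\hat F(c)\quad\text{for every }c\ge x_0 .
\end{equation}

Suppose first that $c\le b+a/2$. The first two pieces of $S_c$ lie above $-a/2$,
where $J_{\hat f}(s)\le\hat f(s-b)$. On the third,
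$J_{\hat f}(s)\le\hat f(s+a)$. Integrating,
\[
\int_{S_c}J_{\hat f}\le2\hat F(c)+\int_{c-a}^{c}\hat f-\int_{c-a-b}^{c-b}\hat f .
\]
The last two intervals have equal length. Since $c\ge x_0$, the midpoint of the
second is weakly closer to zero. This gives \eqref{e:goal}.

Suppose next that $c>b+a/2$. By Lemmas~\ref{lem:boole} and~\ref{lem:core},
\[
\int_{-c-a}^{c+b}J_{\hat f}\le F_0(c+a)+F_0(c+b).
\]
The set $S_c$ is obtained from $(-c-a,c+b)$ by removing $[c-a,c)$ and
$(-c,b-c]$. On the former $s\ge b/2$, so $J_{\hat f}(s)\ge f_0(s+a)$ and the
integral is at least $F_0(c+a)-F_0(c)$. On the latter $s\le-a/2$, so
$J_{\hat f}(s)\ge f_0(s-b)$ and the integral is at least $F_0(c+b)-F_0(c)$.
Subtracting leaves at most $2F_0(c)=2\hat F(c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:precision}}

Let $U\equiv-X/2$, with distribution function $G$, so that
$\eps=e^{-\nu/2}e^{\lambda U}Z$. The noise density is positive, symmetric and
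single-peaked. Moreover, $X$ has an increasing hazard rate if and only if $G$ is
log-concave.

\begin{proof}[Proof of part (i)]
The density of $\log|Z|$ is proportional to $\exp(v-e^{2v}/2)$, which is
log-concave. The distribution function of $\log|\eps|$ is the convolution of this
density with the log-concave distribution function of $\lambda U-\nu/2$. A
convolution of log-concave functions is log-concave (Pr\'ekopa, 1973). Apply
Theorem~\ref{thm:noise}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $g=G'$. Since $\log G$ is not concave, there is a point at which $Gg'>g^2$.
At that point $g'>0$, and hence $g>0$. Take any three states, with gaps $a$ and
$b$. Translations of $U$ and changes of units can be absorbed in $\nu$. So assume
that the point is $0$, that $a+b=1$, and that $\eps=e^{\lambda U}Z$. Put
$\mathcal H\equiv-a\log a-b\log b>0$. I show that
\begin{equation}\label{e:limit}
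\liminf_{\lambda\to\infty}\lambda\,[I(a,b)-1]\ \ge\
\mathcal H\left[\frac{G(0)g'(0)}{g(0)}-g(0)\right]>0 .
\end{equation}
The result then follows from Theorem~\ref{thm:bound}(iii).

The density of $\lambda^{-1}\log|\eps|$ is
$g_\lambda(z)\equiv\E[g(z-\lambda^{-1}\log|Z|)]$. Thus $g_\lambda\le\sup g$, and
$(g_\lambda,g_\lambda')\to(g,g')$ locally uniformly. For $x>0$,
\begin{equation}\label{e:dens}
f(x)=\frac{g_\lambda(\lambda^{-1}\log x)}{2\lambda x}.
\end{equation}
We compare $R_a$ in \eqref{e:split} with $\bar R_a(y)\equiv y_+/(y_++a)$, and
likewise for $R_b$.

\medskip\noindent\emph{The main term.} For $t>0$, let
\[
B_a(t)\equiv\frac{\bar R_a(b+t)+\bar R_a(b-t)}2=
\begin{cases}b-at^2/(1-t^2)&\text{if }t<b,\\
1/2-a/(2+2t)&\text{if }t\ge b.\end{cases}
\]
Define $B_b$ by exchanging $a$ and $b$. As $\delta\to0$ and $M\to\infty$, direct
integration gives
\[
\int_\delta^MB_a(t)\frac{dt}t=-b\log\delta+\tfrac12\log M
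-\tfrac12\mathcal H+o(1).
\]
The function $B_a+B_b-1$ is $O(t^2)$ at zero and $O(1/t)$ at infinity. By the
last display, its integral against $dt/t$ is $-\mathcal H$. By \eqref{e:dens} and
dominated convergence,
\begin{equation}\label{e:main}
\lambda\,\E[\bar R_a(b+\eps)+\bar R_b(a+\eps)-1]
=\int_0^\infty(B_a+B_b-1)\,g_\lambda\Big(\frac{\log t}{\lambda}\Big)\frac{dt}t
\to-g(0)\mathcal H .
\end{equation}

\medskip\noindent\emph{The correction.} Let
$\Delta_\lambda\equiv\lambda(R_a-\bar R_a)(b+\eps)$. By \eqref{e:dens} and the
mean value theorem, uniformly for $y\in[1/\lambda,\lambda+1]$,
\[
\lambda\log\frac{R_a(y)}{\bar R_a(y)}
=\left[\frac{g'(0)}{g(0)}+o(1)\right]\log\Big(1+\frac ay\Big).
\]
This is positive for large $\lambda$. For $y<1/\lambda$ we have
$\lambda\bar R_a(y)\le1/a$. So for large $\lambda$, $\Delta_\lambda\ge-1/a$ on
the event $|\eps|\le\lambda$.

Almost surely on $\{U<0\}$, we have $\eps\to0$ and
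$\Delta_\lambda\to b\log(1/b)\,g'(0)/g(0)$. Almost surely on $\{U>0\}$, we
eventually have $|\eps|>\lambda$. By Fatou's lemma,
\[
\liminf_{\lambda\to\infty}\E[\Delta_\lambda;\,|\eps|\le\lambda]
\ge G(0)\,\frac{g'(0)}{g(0)}\,b\log\frac1b .
\]
For $\lambda>1$, $\Delta_\lambda$ vanishes when $\eps<-\lambda$. Also
\[
\E[R_a(b+\eps);\,\eps>\lambda]
=\int_\lambda^\infty\frac{f(x)f(x+1)}{f(x+b)}\,dx\ge\Pr(\eps>\lambda+1).
\]
Since $\bar R_a\le1$, it follows that
$\E[\Delta_\lambda;\,|\eps|>\lambda]\ge-\lambda f(\lambda)
\ge-\sup g/(2\lambda)$, which tends to zero.

The same bounds hold with $a$ and $b$ exchanged. Adding both corrections to
\eqref{e:main} and using \eqref{e:split} gives \eqref{e:limit}.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alonso, R. and O. C\^amara (2016). Bayesian persuasion with heterogeneous priors.
\emph{Journal of Economic Theory} 165, 672--706.

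Armstrong, C. S., M. S. Heinle and I. Luneva (2024). Financial information and
diverging beliefs. \emph{Review of Accounting Studies} 29.

Baliga, S., E. Hanany and P. Klibanoff (2013). Polarization and ambiguity.
\emph{American Economic Review} 103, 3071--3083.

Boole, G. (1857). On the comparison of transcendents, with certain applications
to the theory of definite integrals. \emph{Philosophical Transactions of the
Royal Society of London} 147, 745--803.

Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica
Hungarica} 6, 111--136.

Danenberg, T. (2026). Bayesian polarization. arXiv:2509.02513.

Dawid, A. P. (1973). Posterior expectations for large observations.
\emph{Biometrika} 60, 664--667.

Dewatripont, M., I. Jewitt and J. Tirole (1999). The economics of career
concerns, part I: Comparing information structures. \emph{Review of Economic
Studies} 66, 183--198.

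Dixit, A. K. and J. W. Weibull (2007). Political polarization. \emph{Proceedings
of the National Academy of Sciences} 104, 7351--7356.

Francetich, A. and D. Kreps (2014). Bayesian inference does not lead you
astray\ldots\ on average. \emph{Economics Letters} 125, 444--446.

Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified
learning: A martingale approach. \emph{Review of Economic Studies} 90, 781--814.

Gr\"unwald, P., R. de Heide and W. M. Koolen (2024). Safe testing. \emph{Journal
of the Royal Statistical Society, Series B} 86, 1091--1128.

Gr\"unwald, P. and W. M. Koolen (2025). Supermartingales for one-sided tests:
Sufficient monotone likelihood ratios are sufficient. arXiv:2502.04208.

Hart, S. and Y. Rinott (2020). Posterior probabilities: Dominance and optimism.
\emph{Economics Letters} 194. arXiv:2209.11601.

Kartik, N., F. X. Lee and W. Suen (2021). Information validates the prior: A
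theorem on Bayesian updating and applications. \emph{American Economic Review:
Insights} 3, 165--182.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta
Scientiarum Mathematicarum} 34, 335--343.

Spence, M. (1973). Job market signaling. \emph{Quarterly Journal of Economics}
87, 355--374.

Subramanyam, K. R. (1996). Uncertain precision and price reactions to
information. \emph{The Accounting Review} 71, 207--219.

\endgroup
\end{document}
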